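# The exact worst-case probability of boundedness of Sign-Perturbed-Sums (SPS) confidence regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear regression with $d$ parameters and deterministic regressors, Sign-Perturbed-Sums (SPS) builds a confidence region of level $1-q/m$ from $m-1$ random sign strings. A theorem of Carè tells when a single string constrains every direction of the parameter space. We study the strings jointly, for all $q$ and $m$, without assuming that the regressors are in general position. Suppose that every $a$-dimensional subspace is excited by at least $k_1+\dots+k_a$ regressors, where $k_1\le\dots\le k_d$ are positive integers. We prove that the region is then bounded with probability at least $\prod_{j=1}^d\mathbb P\{\mathrm{Bin}(m-1,2^{1-k_j})<q\}$. This is the exact worst case when ties are resolved in favour of inclusion: it is attained by repeating $d$ linearly independent regressors $k_1,\dots,k_d$ times. For data with $k$ disjoint exciting subsets, a linear-algebraic test certifies boundedness with the same worst-case probability.

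*Key words:* System identification; finite-sample confidence regions; persistent excitation; matroids.

## 1 Introduction

Let the data be generated by

$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad t=1,\dots,n,$$

where $\theta^*\in\mathbb R^d$ is unknown, the regressors $\varphi_t$ are deterministic, and the noise terms $N_t$ are independent and symmetric about zero. We assume that $R_n\triangleq\frac1n\sum_t\varphi_t\varphi_t^\top$ is invertible and write $\hat\theta_n$ for the least squares estimate.

Given integers $1\le q<m$, the SPS algorithm [5] draws fair signs $\alpha_{i,t}$, $i=1,\dots,m-1$, independently of one another and of the noise. With $\alpha_{0,t}=1$, it forms the sums

$$S_i(\theta)\triangleq\frac1nR_n^{-\frac12}\sum_{t=1}^n\alpha_{i,t}\varphi_t(Y_t-\varphi_t^\top\theta),\qquad i=0,\dots,m-1.$$

The region $\widehat\Theta_n$ consists of the $\theta$ for which at least $q$ of $\|S_1(\theta)\|,\dots,\|S_{m-1}(\theta)\|$ rank above $\|S_0(\theta)\|$, ties being broken at random. It contains $\theta^*$ with probability $1-q/m$. Resolving all ties in favour of inclusion gives

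$$\overline\Theta_n\triangleq\{\theta:\ \|S_i(\theta)\|\ge\|S_0(\theta)\|\text{ for at least $q$ indices }i\ge1\}\supseteq\widehat\Theta_n .$$

### 1.1 Problem statement and contribution of this study

An SPS region can be unbounded. A set of regressors is called *exciting* if it spans $\mathbb R^d$. Carè [4] proved that one sign string constrains all directions exactly when the regressors with sign $-1$ and those with sign $+1$ are both exciting. The region is bounded if $m-q$ strings have this property. From this, [4] derives a bound on the probability of an unbounded region, assuming that *any* $d$ regressors are exciting. The later size bounds of Szentpéteri and Csáji [14,15] make the same assumption. They also require sub-Gaussian noise and leverages that decrease with $d$.

Two difficulties remain. First, the assumption excludes periodic inputs, and indeed any repeated regressor when $d\ge2$. Second, examining the strings one at a time can give a very misleading answer, because different strings may leave different directions free.

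For example, take $d=50$ linearly independent regressors, each repeated $8$ times, and let $(q,m)=(25,500)$. The sufficient condition of [4] holds with probability below $10^{-50}$. Our results show that the region is nevertheless bounded with probability above $1-10^{-10}$. They give the same guarantee for *every* regressor sequence in $\mathbb R^{50}$ that contains $8$ disjoint exciting subsets.

We first extend the theorem of [4] to a necessary and sufficient condition for the boundedness of $\overline\Theta_n$, valid for every $q$ (Theorem 1). This step is elementary. The main result, Theorem 2, gives the exact minimum probability of that condition over all regressors with a given excitation profile.

The closest result of this form is due to Polesskii [10,11]; see also Karger [9]. He obtained attainable product lower bounds on the probability that *one* random subset of a matroid has full rank. Here a subset and its complement enter together, and $\binom{m-1}{q}$ dependent spanning conditions must hold at once. When $m=2$ and the regressors form two disjoint bases, our bound also follows from Greene's multiple exchange theorem [8].

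Two tools in our proof appear elsewhere. Random subspaces are merged into a single descending chain in [1, Section 3.1], which derives tail bounds for subspace designs over finite fields. The decomposition into layers in Section 3.4 is the principal partition of a matroid [7]. The exact product formula comes from combining these with Lemmas 1–4.

Section 2 collects the known facts that we use, Section 3 states and proves the theorems, and Section 4 discusses tuning and certification.

## 2 Technical Preliminaries

Following [4,5], define

$$Q_i\triangleq\frac1n\sum_{t=1}^n\alpha_{i,t}\varphi_t\varphi_t^\top,\qquad K_i\triangleq R_n-Q_iR_n^{-1}Q_i .$$

The result that we extend is the following [4, Theorem 1 and Fact 1].

**Fact 1.** *$K_i\succ0$ if and only if $\{\varphi_t:\alpha_{i,t}=-1\}$ and $\{\varphi_t:\alpha_{i,t}=+1\}$ are both exciting. If $K_i\succ0$ for at least $m-q$ indices $i$, then $\widehat\Theta_n$ is bounded.*

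Appendix A uses three theorems of Edmonds and Nash-Williams; see [6] and [13, Chapters 40–42]. We write $[n]=\{1,\dots,n\}$ and $z(A)=\sum_{e\in A}z_e$. The *polytope* of a matroid on $E$ with rank function $r$ is $\{z\ge0: z(A)\le r(A)\text{ for all }A\subseteq E\}$.

**Fact 2.**

*(a) For $y\ge0$, the maximum of $z(E)$ over the points $z\le y$ of the polytope equals $\min_{Y\subseteq E}\{r(Y)+y(E\setminus Y)\}$.*

*(b) The unions of $k$ independent sets are the independent sets of a matroid, whose rank function is $r_k(A)=\min_{Y\subseteq A}\{|A\setminus Y|+k\,r(Y)\}$.*

*(c) A point in the polytopes of two matroids on $E$ is a convex combination of indicator vectors of common independent sets.*

We measure excitation by counting. For a subspace $L\subseteq\mathbb R^d$, let $w(L)$ be the number of indices $t$ such that $\varphi_t$ is not orthogonal to $L$. Given integers $1\le k_1\le\dots\le k_d$, we say that the regressors *admit the profile* $(k_1,\dots,k_d)$ if

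$$w(L)\ge k_1+\dots+k_{\dim L}\quad\text{for every subspace }L\neq\{0\}. \tag{1}$$

For instance, $k$ disjoint exciting subsets give the profile $(k,\dots,k)$. Other sufficient conditions are listed in Section 4.1.

A *repeated basis* with multiplicities $k_1,\dots,k_d$ consists of $d$ linearly independent vectors, the $j$-th of which occurs $k_j$ times. It satisfies (1), because at least $\dim L$ of these $d$ vectors are not orthogonal to $L$.

## 3 A joint condition for boundedness and its worst-case probability

### 3.1 Main results

The directions excited by both halves of the $i$-th string form the space

$$U_i\triangleq\operatorname{span}\{\varphi_t:\alpha_{i,t}=-1\}\cap\operatorname{span}\{\varphi_t:\alpha_{i,t}=+1\}.$$

Let $W_i\triangleq U_i^\perp$.

**Theorem 1.**

(a) The range of $K_i$ is $U_i$.

(b) $\overline\Theta_n$ is bounded if and only if every choice of $q$ of the spaces $U_1,\dots,U_{m-1}$ spans $\mathbb R^d$. Equivalently, no nonzero vector belongs to $q$ of the spaces $W_1,\dots,W_{m-1}$.

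(c) If each $N_t$ has a density, then, almost surely on the event that no $K_i$ is zero, the same equivalence holds for $\widehat\Theta_n$.

The first assertion of Fact 1 is the case $U_i=\mathbb R^d$ of (a). Part (a) can also be obtained from the range formula for parallel sums [2].

*Proof.* Let $\Phi$ be the matrix with rows $\varphi_t^\top$ and let $\Pi$ be the orthogonal projector onto its range. Set $D_i=\operatorname{diag}(\alpha_{i,1},\dots,\alpha_{i,n})$ and $A_i=(I-\Pi)D_i\Phi$. Then $A_i^\top A_i=nK_i$, so

$$\ker K_i=\ker A_i=\{u:\ \exists v\text{ such that }\alpha_{i,t}\varphi_t^\top u=\varphi_t^\top v\text{ for all }t\}. \tag{2}$$

For such $u$ and $v$, the vector $u+v$ is orthogonal to the regressors with sign $-1$, and $u-v$ is orthogonal to those with sign $+1$. Hence $u\in W_i$. Conversely, any $u\in W_i$ is a sum $u'+u''$ of two vectors with these respective properties, and $v=u'-u''$ satisfies the equations in (2). Thus $\ker K_i=W_i$, which proves (a).

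Let $e$ be the vector of least squares residuals and write $\theta=\hat\theta_n+u$. We have $n\|S_i(\theta)\|^2=\|\Pi D_i(e-\Phi u)\|^2$. Since $D_i$ is orthogonal and $\Pi e=0$,

$$n\big(\|S_0(\theta)\|^2-\|S_i(\theta)\|^2\big)=\|A_iu-(I-\Pi)D_ie\|^2-\|e\|^2. \tag{3}$$

Therefore the set $\mathcal E_i=\{\theta:\|S_i(\theta)\|\ge\|S_0(\theta)\|\}$ contains $\hat\theta_n+W_i$, and $\|A_iu\|\le2\|e\|$ on $\mathcal E_i$. An intersection of sets $\mathcal E_i$ is thus bounded exactly when the corresponding $W_i$ have zero intersection. As $\overline\Theta_n$ is the union of the finitely many $q$-fold intersections, (b) follows.

By (3), $\|S_0\|^2-\|S_i\|^2$ has the constant value $-\|S_i(\hat\theta_n)\|^2$ on $\hat\theta_n+W_i$. Moreover, $S_i(\hat\theta_n)=0$ if and only if $A_i^\top(N_1,\dots,N_n)^\top=0$. If $K_i\ne0$ and the noise has a density, this has probability zero given the signs. A nonzero vector common to $q$ of the $W_i$ then gives a line on which $q$ of the comparisons are strict. That line lies in $\widehat\Theta_n$, which proves (c). □

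For an integer $k\ge1$, define

$$\beta(k)\triangleq\mathbb P\{\mathrm{Bin}(m-1,2^{1-k})<q\}.$$

**Theorem 2.** Suppose that the regressors admit the profile $(k_1,\dots,k_d)$. Then, for all $1\le q<m$,

$$\mathbb P\{\widehat\Theta_n\text{ is bounded}\}\ \ge\ \mathbb P\{\overline\Theta_n\text{ is bounded}\}\ \ge\ \prod_{j=1}^d\beta(k_j). \tag{4}$$

For a repeated basis with multiplicities $k_1,\dots,k_d$, the second inequality is an equality. If in addition each $N_t$ has a density, the first two probabilities in (4) differ by at most $(m-1)2^{d-n}$.

The bound is positive exactly when $k_1\ge2$. Its proof occupies the rest of this section.

In Sections 3.2 and 3.3 we work under the uniform assumption

$$w(L)\ge\kappa\dim L\ \text{ for all }L,\qquad \kappa=k+\gamma,\quad k\ge2\text{ an integer},\quad 0\le\gamma<1, \tag{5}$$

and we set $p=2^{1-k}$. Section 3.4 reduces the general case to this one.

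### 3.2 One sign string

**Lemma 1.** *Let $\Lambda$ and $C$ be $a\times a$ matrices, with $\Lambda$ invertible. There is a bijection $\alpha\mapsto J(\alpha)$ from $\{-1,1\}^a$ to the subsets of $[a]$ such that the columns of $\operatorname{diag}(\alpha)\Lambda-C$ indexed by $J(\alpha)$ are linearly independent.*

*Proof.* For each $s$, the matrix of the $s\times s$ minors of $\Lambda$ is invertible, so the expansion of its determinant has a nonzero term. This gives a size-preserving bijection $J\mapsto\rho(J)$ on the subsets of $[a]$ with $\det\Lambda_{\rho(J),J}\ne0$. Put

$$\Delta_J(\alpha)=\det\big(\operatorname{diag}(\alpha)\Lambda-C\big)_{\rho(J),J},\qquad \Delta_\emptyset=1.$$

This is a multilinear polynomial in $\alpha$, equal to $\det\Lambda_{\rho(J),J}\prod_{t\in\rho(J)}\alpha_t$ plus terms of lower degree.

The multilinear monomials form a basis of the functions on $\{-1,1\}^a$. By triangularity, so do the $\Delta_J$. The $2^a\times2^a$ matrix $[\Delta_J(\alpha)]$ is therefore invertible. A nonzero term of its determinant gives a bijection with $\Delta_{J(\alpha)}(\alpha)\ne0$ for every $\alpha$. □

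The next lemma extracts $k$ bases from the regressors, together with a fraction $\gamma$ of a further one. It is proved in Appendix A.

**Lemma 2.** *Assume (5), and let $u_1,\dots,u_d$ be a basis of $\mathbb R^d$. There is a probability distribution on pairs $X\subseteq[n]$, $J\subseteq[d]$ such that:*

- *$|X|=|J|$ and $[\varphi_t^\top u_j]_{t\in X,\,j\in J}$ is invertible (or empty);*
- *$[n]\setminus X$ contains $k$ disjoint sets, each indexing a basis of $\mathbb R^d$;*
- *each $j\in[d]$ belongs to $J$ with probability $\gamma$.*

Fix a basis $u_1,\dots,u_d$ and take coordinates with respect to it. We say that $Z\subseteq[d]$ *determines* a subspace $V$ if the only vector of $V$ whose coordinates in $Z$ all vanish is zero. For $c\in[0,1]^d$, define

$$h_c(V)\triangleq\max\Big\{\prod_{j\in Z}c_j:\ Z\text{ determines }V\Big\}.$$

For $x\in[0,1]$, define

$$f(x)\triangleq(1-p+px)^{1-\gamma}\big(1-\tfrac p2+\tfrac p2x\big)^{\gamma}.$$

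**Lemma 3.** *Assume (5). For every fixed basis and every $c\in[0,1]^d$, we have $\mathbb E\,h_c(W_i)\ge\prod_{j=1}^df(c_j)$.*

*Proof.* We drop the index $i$. Fix a pair $(X,J)$ as in Lemma 2, with disjoint bases $B_1,\dots,B_k$ outside $X$.

Condition on the signs in $B_1$. The equations in (2) with $t\in B_1$ give $v=Tu$ for a matrix $T$ that depends only on these signs. Every $u\in W$ therefore satisfies

$$\alpha_t\varphi_t^\top u-\varphi_t^\top Tu=0 \tag{6}$$

for all $t$. Let $V_1$ be the solution space of (6) for $t\in X$. For $s=2,\dots,k$, let $V_s$ be the solution space for $t\in X\cup B_2\cup\dots\cup B_s$. Then $W\subseteq V_k$, so $h_c(W)\ge h_c(V_k)$.

Apply Lemma 1 to $\Lambda=[\varphi_t^\top u_j]$ and $C=[\varphi_t^\top Tu_j]$, with $t\in X$ and $j\in J$. It yields a uniformly distributed subset $J'\subseteq J$ such that $V_1\cap\operatorname{span}\{u_j:j\in J'\}=\{0\}$. Thus $[d]\setminus J'$ determines $V_1$. For every $c\in[0,1]^d$, it follows that

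$$\mathbb E\,h_c(V_1)\ge\prod_{j\notin J}c_j\prod_{j\in J}\frac{1+c_j}2. \tag{7}$$

Now let $s\ge2$ and condition on the signs in $X\cup B_1\cup\dots\cup B_{s-1}$. Let $Z$ determine $V_{s-1}$. Choose $Z'\subseteq Z$ such that the coordinates in $Z'$ map $V_{s-1}$ isomorphically onto $\mathbb R^{Z'}$. Let $y_j\in V_{s-1}$, $j\in Z'$, be the preimages of the unit vectors.

Since $B_s$ indexes a basis, it contains $|Z'|$ indices $t$ for which $\Lambda=[\varphi_t^\top y_j]$ is invertible. Lemma 1, with $C=[\varphi_t^\top Ty_j]$, gives a uniformly distributed $J'\subseteq Z'$ such that $V_s\cap\operatorname{span}\{y_j:j\in J'\}=\{0\}$. Hence $Z'\setminus J'$ determines $V_s$. The conditional expectation of $h_c(V_s)$ is therefore at least

$$\prod_{j\in Z'}\frac{1+c_j}2\ \ge\ \prod_{j\in Z}\frac{1+c_j}2 .$$

Maximising over $Z$ and taking expectations, we get

$$\mathbb E\,h_c(V_s)\ge\mathbb E\,h_{(1+c)/2}(V_{s-1}). \tag{8}$$

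The map $c_j\mapsto(1+c_j)/2$ halves $1-c_j$. Applying (8) $k-1$ times and then (7) gives

$$\mathbb E\,h_c(W)\ge\prod_{j\notin J}(1-p+pc_j)\prod_{j\in J}\big(1-\tfrac p2+\tfrac p2c_j\big).$$

All factors are positive. Take logarithms and average over the distribution of $(X,J)$. □

### 3.3 All sign strings together

Set $F_0^{(i)}=\mathbb R^d$ for all $i$, and $F_s^{(0)}=\{0\}$ for $s\ge1$. For $s\ge1$ and $i=1,\dots,m-1$, define

$$F_s^{(i)}\triangleq F_s^{(i-1)}+\big(F_{s-1}^{(i-1)}\cap W_i\big). \tag{9}$$

By induction on $i$, the chain $F_0^{(i)}\supseteq F_1^{(i)}\supseteq\cdots$ is descending, and $F_s^{(i)}=\{0\}$ for $s>i$. The same induction shows that a vector belonging to $s$ of the spaces $W_1,\dots,W_i$ lies in $F_s^{(i)}$. Consequently,

$$F_q^{(m-1)}=\{0\}\ \Longrightarrow\ \text{no nonzero vector lies in $q$ of the }W_i. \tag{10}$$

For integers $\nu,x\ge0$, let $g_{\nu,\pi}(x)=\mathbb P\{x+\mathrm{Bin}(\nu,\pi)<q\}$. Define

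$$G_\nu(x)\triangleq g_{\nu,p}(x)^{1-\gamma}\,g_{\nu,p/2}(x)^{\gamma}\quad\text{for }x<q,$$

and $G_\nu(x)\triangleq0$ for $x\ge q$. Note that $G_\nu(x)>0$ for $x<q$. The following properties of the binomial law are proved in Appendix A.

**Lemma 4.**

*(a) $-\ln G_\nu$ is nondecreasing and convex on $\{0,\dots,q-1\}$.*

*(b) For $0\le x<q$, $\ G_\nu(x)\,f\big(G_\nu(x+1)/G_\nu(x)\big)\ge G_{\nu+1}(x)$.*

*(c) $\ln\beta$ is nondecreasing and concave on $\{2,3,\dots\}$.*

**Proposition 1.** *Under (5),*

$$\mathbb P\{F_q^{(m-1)}=\{0\}\}\ge\big(\beta(k)^{1-\gamma}\beta(k+1)^\gamma\big)^d .$$

*Proof.* Let $F=(F_s)_{s\ge0}$ be a descending chain that starts at $\mathbb R^d$ and is eventually zero. Choose a basis $u_1,\dots,u_d$ and integers $x_j\ge0$ such that $F_s=\operatorname{span}\{u_j:x_j\ge s\}$ for every $s$. The multiset of these *levels* $x_j$ depends only on the dimensions of the $F_s$. We may therefore define

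$$\Psi_\nu(F)\triangleq\prod_{j=1}^dG_\nu(x_j).$$

Fix $F$, and let $F'$ be obtained from it by one step of (9) with the random space $W=W_i$. We claim that

$$\mathbb E\,\Psi_\nu(F')\ge\Psi_{\nu+1}(F). \tag{11}$$

We may assume that all $x_j<q$, since otherwise the right-hand side is zero. Let $x_j'$ be the levels of $F'$. For $s\ge1$,

$$\dim F_s'=\dim F_s+\dim(F_{s-1}\cap W)-\dim(F_s\cap W).$$

Summing over $s>r$, for an integer $r\ge0$, gives

$$\sum_j(x_j'-r)_+=\sum_j(x_j-r)_++\dim(F_r\cap W).$$

Let $Z$ determine $W$ in the basis $u_1,\dots,u_d$. A vector of $F_r\cap W$ is determined by its coordinates $j\in Z$ with $x_j\ge r$. Hence $\dim(F_r\cap W)\le|\{j\in Z:x_j\ge r\}|$, and

$$\sum_j(x_j'-r)_+\le\sum_j\big(x_j+\mathbf 1_Z(j)-r\big)_+\qquad\text{for all }r\ge0. \tag{12}$$

We deduce that

$$\Psi_\nu(F')\ge\prod_jG_\nu\big(x_j+\mathbf 1_Z(j)\big). \tag{13}$$

Indeed, the right-hand side is zero unless all its arguments are below $q$. In that case, (12) with $r=q-1$ shows that all $x_j'<q$. By Lemma 4(a), on $\{0,\dots,q-1\}$ the function $-\ln G_\nu$ is a constant plus a nonnegative combination of the functions $(x-r)_+$. So (13) follows from (12).

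Put $c_j=G_\nu(x_j+1)/G_\nu(x_j)\in[0,1]$. Maximising (13) over $Z$ gives $\Psi_\nu(F')\ge\Psi_\nu(F)\,h_c(W)$. Lemmas 3 and 4(b) now yield

$$\mathbb E\,\Psi_\nu(F')\ge\prod_jG_\nu(x_j)f(c_j)\ge\prod_jG_{\nu+1}(x_j),$$

which is (11).

Since $W_i$ is independent of $F^{(i-1)}$, inequality (11) shows that $\mathbb E\,\Psi_{m-1-i}(F^{(i)})$ is nondecreasing in $i$. At $i=0$ it equals $G_{m-1}(0)^d$, which is the claimed bound. At $i=m-1$ it equals $\mathbb P\{F_q^{(m-1)}=\{0\}\}$. □

### 3.4 Proof of Theorem 2

The first inequality in (4) follows from $\widehat\Theta_n\subseteq\overline\Theta_n$. For the second, we may assume $k_1\ge2$, because $\beta(1)=0$.

*Decomposition into layers.* Start from $L_0=\{0\}$. As long as $L_{s-1}\ne\mathbb R^d$, choose a subspace $L_s\supsetneq L_{s-1}$ that minimises

$$\frac{w(L)-w(L_{s-1})}{\dim L-\dim L_{s-1}}$$

over $L\supsetneq L_{s-1}$, and call the minimum $\sigma_s$. By (1), $\sigma_1\ge k_1\ge2$. Also $\sigma_{s+1}\ge\sigma_s$, because $L_{s+1}$ is a competitor at step $s$, and its ratio at that step is a weighted mean of $\sigma_s$ and $\sigma_{s+1}$.

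Layer $s$ has the parameter space $H_s=L_s\cap L_{s-1}^\perp$, of dimension $d_s$, and the index set

$$I_s=\{t:\ \varphi_t\perp L_{s-1},\ \varphi_t\not\perp L_s\}.$$

Its regressors are the orthogonal projections onto $H_s$ of the $\varphi_t$ with $t\in I_s$. For a subspace $L\subseteq H_s$, the number of these regressors not orthogonal to $L$ is

$$w(L_{s-1}+L)-w(L_{s-1})\ge\sigma_s\dim L.$$

Thus layer $s$ satisfies (5) with $\kappa=\sigma_s$. Let $W_{i,s}\subseteq H_s$ be the space (2) formed from the regressors and signs of this layer.

Suppose that $u\ne0$ lies in $q$ of the $W_i$, and let $s$ be such that $u\in L_s\setminus L_{s-1}$. Take one of these indices $i$, and take $v$ as in (2). Every regressor orthogonal to $L_s$ is orthogonal to $u$, and hence to $v$. So $w(L_s+\mathbb Rv)=w(L_s)$. This forces $v\in L_s$, since otherwise we would have $\sigma_{s+1}=0$.

For $t\in I_s$, the equations in (2) are therefore unchanged when $u$, $v$ and $\varphi_t$ are projected onto $H_s$. It follows that the projection of $u$, which is nonzero, lies in $q$ of the spaces $W_{i,s}$.

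By Theorem 1(b), $\overline\Theta_n$ is bounded if no layer contains such a vector. Different layers use disjoint sets of signs, so they are independent. Let $\ell$ be the piecewise linear interpolation of $\ln\beta$ on $[2,\infty)$. Let $\kappa_1\le\dots\le\kappa_d$ list each $\sigma_s$ with multiplicity $d_s$. Applying (10) and Proposition 1 in each layer gives

$$\ln\mathbb P\{\overline\Theta_n\text{ is bounded}\}\ge\sum_sd_s\,\ell(\sigma_s)=\sum_{j=1}^d\ell(\kappa_j). \tag{14}$$

*Comparison with the profile.* At $a=\dim L_s$, condition (1) gives

$$\sum_{j\le a}\kappa_j=w(L_s)\ge\sum_{j\le a}k_j.$$

Between consecutive such values of $a$, the left-hand side is affine in $a$ and the right-hand side is convex. The inequality between the two sums therefore holds for every $a\le d$.

By Lemma 4(c), $\ell$ is concave and nondecreasing. Its right derivatives $\ell_+'(\kappa_j)$ are thus nonnegative and nonincreasing in $j$. Concavity and summation by parts give

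$$\sum_j\big(\ell(\kappa_j)-\ell(k_j)\big)\ge\sum_j\ell_+'(\kappa_j)(\kappa_j-k_j)\ge0.$$

Together with (14), this proves (4).

*Equality.* For a repeated basis, $U_i$ is spanned by the basis vectors whose copies receive both signs in string $i$. The $j$-th vector fails to receive both signs with probability $2^{1-k_j}$, independently over $i$ and $j$. By Theorem 1(b), $\overline\Theta_n$ is bounded exactly when each vector fails in fewer than $q$ strings. This has probability $\prod_j\beta(k_j)$.

Finally, $\mathbb P\{K_i=0\}=\prod_j2^{1-k_j}=2^{d-n}$. The last assertion of the theorem follows from Theorem 1(c) and a union bound. □

## 4 Some implications

### 4.1 On tuning the SPS parameters

Theorem 2 applies under several familiar forms of excitation.

*Blocks of data.* Split the regressors into disjoint blocks of ranks $r_1,r_2,\dots$, at least one of which equals $d$. Block $s$ has at least $(r_s-d+a)_+$ members that are not orthogonal to a given $a$-dimensional subspace. Hence (1) holds with

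$$k_j=|\{s:r_s\ge d+1-j\}|.$$

*Persistent excitation.* Suppose that any $d$ consecutive regressors are exciting, and write $n=kd+r$ with $0\le r<d$. Splitting the data into consecutive blocks gives

$$\mathbb P\{\overline\Theta_n\text{ is bounded}\}\ge\beta(k)^{d-r}\beta(k+1)^r .$$

Equality holds when the regressors have period $d$. Periodic sequences are therefore a worst case in this class, for every $n$, $q$ and $m$.

*Small leverages.* Suppose that $\varphi_t^\top(nR_n)^{-1}\varphi_t\le1/k$ for all $t$, where $k$ is a positive integer. The orthogonal projector onto $\Phi L$ has trace $\dim L$. It has at most $w(L)$ nonzero diagonal entries, each at most $1/k$. So the profile $(k,\dots,k)$ is admitted (compare [3]). The bound $\beta(k)^d$ is again the exact worst case for $\overline\Theta_n$, because a basis repeated $k$ times has all leverages equal to $1/k$.

Now consider the profile $(k,\dots,k)$ with $k\ge2$. Put $p=2^{1-k}$ and $\eta=q/m$. If $\eta>p$, then (4) and the Chernoff bound give

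$$\mathbb P\{\widehat\Theta_n\text{ is unbounded}\}\le1-\beta(k)^d\le d\,e^{-m\,\mathrm{kl}(\eta,p)},$$

where $\mathrm{kl}(\eta,p)=\eta\ln\frac\eta p+(1-\eta)\ln\frac{1-\eta}{1-p}$. If $\eta<p$, then $\beta(k)\to0$ as $m\to\infty$ with $\eta$ fixed.

Thus $k>1+\log_2(1/\eta)$ disjoint exciting subsets are enough *in every dimension*. Taking $m\ge\ln(d/\delta)/\mathrm{kl}(\eta,p)$ then makes the probability of an unbounded region at most $\delta$. At the 95% level, six subsets suffice.

The sufficient condition in Fact 1 behaves differently. Theorem 2 with $(q,m)=(1,2)$ gives the sharp bound

$$\mathbb P\{K_i\succ0\}\ge\prod_{j=1}^d(1-2^{1-k_j}). \tag{15}$$

For a basis repeated $k$ times, the condition in Fact 1 therefore holds with probability

$$\mathbb P\{\mathrm{Bin}(m-1,\,1-(1-p)^d)<q\}. \tag{16}$$

With $\eta$ fixed and $m\to\infty$, this tends to zero unless $(1-p)^d\ge1-\eta$. That requires $k\ge1+\log_2\big(d/\ln\frac1{1-\eta}\big)$, which grows with the dimension.

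In the example of Section 1.1, we have $d=50$, $k=8$ and $(q,m)=(25,500)$. Then $1-\beta(8)<6\cdot10^{-13}$, which gives the first guarantee stated there, while (16) is below $10^{-50}$. At the same confidence level, the choice $(q,m)=(1,20)$ gives only $\beta(8)^{50}\approx6\cdot10^{-4}$.

Theorem 2 is a worst-case statement over a profile. When any $d$ regressors are exciting, the bound of [4] remains available and can be the better of the two.

### 4.2 On certifying boundedness

A direct check of Theorem 1(b) involves $\binom{m-1}q$ conditions. Recursion (9), restricted to $s\le q$, needs only $O(mq)$ sums and intersections of subspaces of $\mathbb R^d$. It does not use the outputs, so it can be run before the experiment.

**Corollary 1.** *The condition $F_q^{(m-1)}=\{0\}$ implies that $\overline\Theta_n$ and $\widehat\Theta_n$ are bounded, and it holds whenever the sufficient condition in Fact 1 does. If the regressors admit the profile $(k,\dots,k)$, it holds with probability at least $\beta(k)^d$. No sufficient condition for the boundedness of $\overline\Theta_n$ has a larger worst-case probability over that class.*

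*Proof.* The first claim follows from (10) and Theorem 1(b).

For the second, a step of (9) with $W_i=\{0\}$ leaves the chain unchanged. Any other step raises the largest $s$ with $F_s\ne\{0\}$ by at most one. If at most $q-1$ of the $K_i$ are singular, then $F_q^{(m-1)}=\{0\}$.

The probability bound is Proposition 1 with $\gamma=0$, and is trivial for $k=1$. Its optimality follows from the equality case of Theorem 2. □

## 5 Conclusions

The excitation condition of [4] for a single sign string extends to a joint condition on all the strings, and the worst-case probability of this condition is a product of binomial probabilities. Repeated bases, which arise from periodic inputs, attain the worst case. The formula gives tuning rules for $q$ and $m$ without a general-position assumption. These results concern boundedness only; they do not estimate the diameter of the region.

## A Technical arguments for Lemmas 2 and 4

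### A.1 Proof of Lemma 2

Let $r(Y)$ be the rank of $\{\varphi_t:t\in Y\}$. Applying (5) to the orthogonal complement of these vectors gives

$$n-|Y|\ge\kappa\,(d-r(Y))\qquad\text{for all }Y\subseteq[n]. \tag{17}$$

By (17) and Fact 2(a), the polytope of the regressor matroid contains a point $z$ with $z([n])=d$ and $z_t\le1/\kappa$ for all $t$.

By (17) and Fact 2(b), $r_k([n])=kd$. The bases of the $k$-fold union matroid are thus the unions of $k$ disjoint bases. A set $X$ is independent in the dual of this matroid exactly when $[n]\setminus X$ contains such a union. Using (17) again, the dual rank function satisfies

$$\begin{aligned}
r^*(A)&=|A|-kd+r_k([n]\setminus A)\\
&=\min_{Y\subseteq[n]\setminus A}\{n-|Y|-k(d-r(Y))\}\\
&\ge\Big(1-\frac k\kappa\Big)|A|=\frac\gamma\kappa|A|.
\end{aligned} \tag{18}$$

Let $b_1,\dots,b_d$ be the basis dual to $u_1,\dots,u_d$. On $E=[n]\cup\{1',\dots,d'\}$, consider two matroids. The first is the linear matroid of $\varphi_1,\dots,\varphi_n,b_1,\dots,b_d$. The second is the direct sum of the dual matroid above and the free matroid on $\{1',\dots,d'\}$.

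Define $\xi\in\mathbb R^E$ by $\xi_t=\gamma z_t$ and $\xi_{j'}=1-\gamma$. This point lies in the first polytope, being a convex combination of $z$ and the indicator vector of $\{1',\dots,d'\}$. It lies in the second polytope by (18).

By Fact 2(c), $\xi$ is the mean indicator vector of a random common independent set. Since $\xi(E)=d$ and the first matroid has rank $d$, this set has $d$ elements with probability one. Write it as $X\cup\{j':j\notin J\}$.

Then $|X|=|J|$. Independence in the first matroid says that $[\varphi_t^\top u_j]_{t\in X,j\in J}$ is invertible. Independence in the second gives $k$ disjoint bases outside $X$. Finally, $\mathbb P\{j\notin J\}=\xi_{j'}=1-\gamma$. □

### A.2 Proof of Lemma 4

For $0<\pi<1$, put $\omega=\pi/(1-\pi)$, $a_l=\binom\nu l\omega^l$ and $b=q-1-x$. For $b\ge1$,

$$c(\pi)\triangleq\frac{g_{\nu,\pi}(x+1)}{g_{\nu,\pi}(x)}=\Big(1+\frac{a_b}{a_0+\dots+a_{b-1}}\Big)^{-1}. \tag{19}$$

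(a) The ratio $a_{b-1}/a_b=b/((\nu-b+1)\omega)$ increases with $b$ for $1\le b\le\nu$. Hence $\sum_{l=1}^b a_{b-l}/a_b$ also increases with $b$ in this range. So (19) is nondecreasing in $b$, and it equals $1$ for $b>\nu$. It follows that $g_{\nu,\pi}$ is nonincreasing and log-concave in $x$. A weighted geometric mean preserves both properties.

(b) Conditioning on one trial gives

$$g_{\nu+1,\pi}(x)=(1-\pi)g_{\nu,\pi}(x)+\pi g_{\nu,\pi}(x+1).$$

If $x=q-1$, the last term vanishes and (b) holds with equality.

Otherwise, set $(p_1,p_2)=(p,p/2)$ and $(\lambda_1,\lambda_2)=(1-\gamma,\gamma)$. Define

$$y_l=\ln c(p_l),\qquad \bar y=\lambda_1y_1+\lambda_2y_2,\qquad \chi_l(y)=\ln(1-p_l+p_le^y).$$

The claim is equivalent to $\sum_l\lambda_l\big(\chi_l(\bar y)-\chi_l(y_l)\big)\ge0$. Each $\chi_l$ is convex, so this sum is at least

$$\sum_l\lambda_l\chi_l'(y_l)(\bar y-y_l)=\lambda_1\lambda_2\,(y_2-y_1)\big(\chi_1'(y_1)-\chi_2'(y_2)\big). \tag{20}$$

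Expression (19) is nonincreasing in $\omega$, so $y_2\ge y_1$. Furthermore, with $B_l\sim\mathrm{Bin}(\nu+1,p_l)$,

$$\chi_l'(y_l)=\frac{p_l\,g_{\nu,p_l}(x+1)}{g_{\nu+1,p_l}(x)}=\frac{\mathbb E[B_l\mid B_l\le b]}{\nu+1}.$$

The second equality holds because the middle expression is the probability that a specified trial succeeds, given that there are at most $b$ successes.

This conditional mean is nondecreasing in the success probability, since its derivative with respect to $\ln\omega$ is the conditional variance. Thus $\chi_1'(y_1)\ge\chi_2'(y_2)$, and (20) is nonnegative.

(c) Let $\zeta$ be the $q$-th smallest of $m-1$ independent uniform variables on $[0,1]$. Then

$$\beta(k)=\mathbb P\{\zeta>2^{1-k}\}=\mathbb P\{-\ln\zeta<(k-1)\ln2\}.$$

The density of $-\ln\zeta$ is proportional to $e^{-qy}(1-e^{-y})^{m-1-q}$ on $y>0$, and is log-concave. The distribution function of a log-concave density is log-concave [12]. It is also nondecreasing, which proves (c). □
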